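# How Many Word Probabilities Are Needed to Estimate Guesswork?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson estimated the average number of guesses (guesswork) in first- and second-order approximations to a language by evaluating the probabilities of a selection of words. Here it is determined how far this approach can be carried when the order grows. The language has $n$ letters, is stationary and of order $k\le m$, and is accessed through the exact probabilities of adaptively chosen words of length at most $m$. Up to factors polynomial in $n$ and $m$, the worst-case number of evaluations needed to estimate the guesswork of an $m$-letter word within a factor 2 is $n^{\min(k,m/5)}$ for randomized methods and $n^k$ for deterministic ones. The same numbers suffice for any fixed relative accuracy. For unrestricted order and fixed $0<\beta<1$, an estimate within a factor $n^{\beta m}$ costs $n^{\gamma m}$ evaluations with randomization, again up to polynomial factors, where $\gamma$ is the maximum of $(s(1-\beta)-1)/(s^2+1)$ over positive integers $s$. The lower bounds are unconditional and persist when all transition probabilities are positive.

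## 1. Introduction

The strength of a password source can be measured by its guesswork, the expected number of attempts made by an attacker who tries the most probable words first. Massey [1] bounded this quantity by means of Shannon entropy, and Arikan [2] by means of Rényi entropy. Its growth rate for a fixed Markov source was found by Malone and Sullivan [3].

Andersson [4] proposed computing guesswork numerically instead of replacing it by an entropy expression. Her method of quantification evaluates the probabilities of all $N=n^m$ words of length $m$, and her method of random selection evaluates only a sample of them. For Shannon's first- and second-order approximations to a language [5] she reports errors of a few percent or less. She also finds that the step from first to second order changes the guesswork of 30-letter English words by a factor of about $10^5$. This makes it natural to continue to higher orders, and to ask how many probabilities any method must then evaluate.

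Several neighbouring problems have been studied. Dell'Amico and Filippone [6] estimate the rank of a given password by sampling. Shannon entropy can be estimated from polylogarithmically many samples and probability evaluations [7,8], and total variation distance from few next-letter queries [9]. Estimating Rényi entropy of order $1/2$ from samples alone requires more samples than there are outcomes [10]. The closest lower bound is that of Stockmeyer [11], who showed that the size of a backtrack tree is hard to estimate by testing paths. The idea of hiding a large subtree below one of many prefixes is taken from that setting. It does not apply directly to a stationary language, where a continuation can be evaluated without knowing its prefix. Matching bounds for stationary languages do not appear to have been known.

In this paper the worst-case cost is determined for stationary languages of every order $k\le m$, up to polynomial factors. For $k\le m/5$, nothing is essentially better than reading the whole table of $n^k$ frequencies. Beyond that order the cost of randomized methods stays at $N^{1/5}$, while the cost of deterministic methods keeps growing as $n^k$. For unrestricted order the trade-off between cost and accuracy is also found. For instance, an estimate within a factor $\sqrt N$ still costs $N^{1/17}$.

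Section 2 defines the languages and the measure of cost. Section 3 develops a branching form of random selection, which gives the upper bounds. Section 4 states the theorems and constructs the languages that give the lower bounds. Section 5 concludes.

## 2. Languages

### 2.1. Approximation of order $k$

Let $\mathcal X=\{0,\dots,n-1\}$ with $n\ge2$. A *language* is a stationary process with values in $\mathcal X$. The probability that a word $y$ occurs at a given position is denoted by $p(y)$, and the empty word has probability 1.

A language has *order* $k$ if the distribution of a letter, given all earlier letters, depends only on the preceding $k-1$ letters. Orders 1 and 2 are those of [4]. For a word of positive probability and length $j\ge k$,

$$p(y_1\cdots y_j)=p(y_1\cdots y_k)\prod_{i=k+1}^{j}\frac{p(y_{i-k+1}\cdots y_i)}{p(y_{i-k+1}\cdots y_{i-1})}.\tag{1}$$

Every language agrees with a language of order $m$ on words of length at most $m$. It is therefore enough to consider $1\le k\le m$, and $k=m$ means that the order is unrestricted.

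### 2.2. Guesswork

Let $p_{(1)}\ge\dots\ge p_{(N)}$ be the probabilities of the $N=n^m$ words of length $m$. Put

$$G=\sum_{i=1}^N i\,p_{(i)},\qquad Z=\sum_{x\in\mathcal X^m}\sqrt{p(x)},$$

so that $1\le Z\le\sqrt N$. Arikan [2] proved, for every distribution on $N$ points, that

$$\frac{Z^2}{1+\ln N}\le G\le Z^2.\tag{2}$$

Since exactly $2i-1$ ordered pairs of ranks have maximum $i$,

$$2G-1=\sum_{x,x'\in\mathcal X^m}\min\{p(x),p(x')\}.\tag{3}$$

Finally, if $j$ different words of a common length at most $m$ each have probability at least $\mu$, then

$$G\ge \mu j^2/2.\tag{4}$$

Indeed, these words are the prefixes of $j$ disjoint subsets of $\mathcal X^m$, and every word in the $i$th subset reached by the guesser costs at least $i$ guesses.

### 2.3. Cost of an estimate

An *evaluation* returns the exact value of $p(y)$ for a chosen word $y$ of length at most $m$. A method knows $n$, $m$ and $k$, chooses its words adaptively, and may do unlimited computation. It estimates $G$ *within a factor* $F$ if its output $g$ satisfies $g\le G\le Fg$.

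Let $Q_k(F)$ be the least worst-case number of evaluations of a randomized method that does this with probability at least $2/3$ for every language of order $k$. Let $D_k(F)$ be the corresponding number for deterministic methods. By Equation (1),

$$Q_k(F)\le D_k(F)\le n^k.\tag{5}$$

The notation $A\lesssim B$ means $A\le(nm)^CB$. The constant $C$ is absolute, except that it may depend on the parameter $\beta$ introduced below.

Entropy is cheap in this model (cf. [7,8]). A random word $X$ can be generated with $nm$ evaluations. Moreover, $\Pr(-\ln p(X)>\ln N+z)\le e^{-z}$, so $-\ln p(X)$ has variance $O(\ln^2N)$. Averaging gives the entropy within any fixed additive error from polynomially many evaluations.

## 3. Numerical Evaluation of Guesswork

In this section the order is unrestricted. Fix $0\le\beta<1$ and put

$$\gamma=\gamma(\beta)=\max_{s=1,2,\dots}\frac{s(1-\beta)-1}{s^2+1},\qquad K=N^\gamma.\tag{6}$$

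The maximum exists and is positive. For integers $s$ one has $s^2+1-5(s-1)=(s-2)(s-3)\ge0$, and hence $\gamma(\beta)\le\gamma(0)=1/5$.

The method selects a subword uniformly at random and grows it in both directions. The first task is to show that most of the words that matter have a subword which is both easy to hit and cheap to grow.

### 3.1. Choice of a subword

Let $\pi(x)=\sqrt{p(x)}/Z$, a distribution on $\mathcal X^m$. An *interval* is a possibly empty set of consecutive positions in $\{1,\dots,m\}$. There are $b=m(m+1)/2+1$ intervals. For a word $x$ with $p(x)>0$, let $x_I$ be its subword on the interval $I$, and define

$$\pi_I(x)=\sum_{x':\,x'_I=x_I}\pi(x'),\qquad \rho_I(x)=n^{|I|}\pi_I(x),\qquad R_I(x)=\frac{Z\,\pi_I(x)}{\sqrt{p(x_I)}}.$$

Here $\rho_I$ measures how much uniform selection underrepresents $x_I$, and $R_I$ will measure the cost of growing it. For $0<\xi\le1/2$ put

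$$s_0=\lfloor1/\gamma\rfloor+1,\qquad \lambda=(m+1)^{s_0}/\xi.$$

**Lemma 1.** *There is a set $\mathcal T$ of words of positive probability, with $\pi(\mathcal T)\ge1-\xi$, such that every $x\in\mathcal T$ has an interval $I(x)$ satisfying*

$$\rho_{I(x)}(x)\le n\lambda K,\qquad R_J(x)\le\lambda KN^{\beta/2}\quad\text{for all intervals }J\supseteq I(x).$$

*Proof.* Let $\mathcal T$ consist of the words of positive probability for which

$$\pi_J(x)\frac{p(x)}{p(x_J)}\le\lambda\pi(x),\qquad \prod_{i}\pi_{I_i}(x)\le\lambda\pi(x)\tag{7}$$

hold for every interval $J$ and every partition of the positions into at most $s_0$ intervals $I_i$. Each left-hand side sums to at most 1 over $x$. (For the first, stationarity makes $p(x_J)$ the marginal of $p$ on $J$.) Each condition therefore fails on a set of $\pi$-measure at most $1/\lambda$. There are at most $(m+1)^2+(m+1)^{s_0-1}\le(m+1)^{s_0}$ conditions, so $\pi(\mathcal T)\ge1-\xi$.

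Fix $x\in\mathcal T$, and let $s$ be the least positive integer with $N\pi(x)<K^s$. Then $s\le s_0$. Partition the positions from the left as follows. For $i<s$, let $I_i$ be the shortest initial part of the remaining positions with $\rho_{I_i}\ge K$, or all remaining positions if there is no such part. Let $I_s$ be what is left.

The empty interval has $\rho=1$, and adding one position multiplies $\rho$ by at most $n$. Thus $\rho_{I_i}\le nK$ for $i<s$. If $I_s$ is nonempty, then all earlier parts have $\rho_{I_i}\ge K$, and the second condition in (7) gives

$$\rho_{I_s}\le\lambda N\pi(x)/K^{s-1}<\lambda K.$$

So every part has $\rho\le n\lambda K$.

By the same condition, some part $I=I(x)$ has $\pi_I(x)\le(\lambda\pi(x))^{1/s}$. If $s\ge2$, minimality gives $\pi(x)\ge K^{s-1}/N$. Consequently, also when $s=1$,

$$\frac{\pi_I(x)}{\pi(x)}\le\lambda N^{(1-(s-1)\gamma)(s-1)/s}\le\lambda N^{2\gamma+\beta}.$$

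The last inequality is a rearrangement of $s(1-\beta)-1\le(s^2+1)\gamma$. For $J\supseteq I$, the identity $Z=\sqrt{p(x)}/\pi(x)$ and the first condition in (7) now give

$$R_J(x)^2=\frac{\pi_J(x)p(x)}{p(x_J)\pi(x)}\cdot\frac{\pi_J(x)}{\pi(x)}\le\lambda\frac{\pi_I(x)}{\pi(x)}\le\lambda^2K^2N^\beta.\qquad\square$$

The set $\mathcal T$ and the intervals $I(x)$ are used only in the analysis.

### 3.2. Random selection with branching

For each interval $I$, fix a chain of intervals from $I$ to $\{1,\dots,m\}$ that adds one position at a time. A *trial* with parameter $t>0$ has three steps.

1. Choose an interval $I$ uniformly. Choose a word $y$ on $I$ uniformly and evaluate $p(y)$.
2. Create a Poisson number of particles carrying $y$, with mean $n^{|I|}\sqrt{p(y)}/t$.
3. For every particle carrying an incomplete word $z$, evaluate the $n$ extensions $z'$ to the next interval of the chain. Independently for each of them, create a child carrying $z'$ with probability $\sqrt{p(z')/p(z)}$. Treat the children in the same way.

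This procedure belongs to the family of tree estimators of Knuth [12], Aldous and Vazirani [13] and Grassberger [14].

Let $T$ be the total number of particles, and let $Y_x$ be the number carrying the complete word $x$. A trial uses at most $1+nT$ evaluations. Given $I$, the expected number of particles carrying a word $z$ on an interval of the chain is $\sqrt{p(z)}/t$. Since the square root is subadditive,

$$E\,T\le(m+1)Z/t.\tag{8}$$

For the same reason, a particle carrying $x_J$ on $J$ has on average at most $R_J(x)$ descendants in each generation, the particle itself being counted as generation zero.

The analysis uses size-biasing along one line of descent, as in [15]. In a *forced trial* for a word $x$ with $p(x)>0$, the interval $I$ is chosen as before, but $y$ is set equal to $x_I$. One extra particle is added in Step 2, and its line of descent leading to $x$ is created with certainty. All other choices are unchanged. Write $E^x$ and $\Pr^x$ for this experiment.

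**Lemma 2.** *For every function $f\ge0$,*

$$E[Y_xf(I,T)]=\frac{\sqrt{p(x)}}{t}\,E^x[f(I,T)].\tag{9}$$

*If $x\in\mathcal T$ and $\Lambda=2n(m+1)^2\lambda$, then*

$$E^x[T\mid I=I(x)]\le\Lambda K\max\{Z/t,\,N^{\beta/2}\}.\tag{10}$$

*Proof.* Condition on $I$. The variable $Y_x$ vanishes unless $y=x_I$, which has probability $n^{-|I|}$. In that case $Y_x$ counts the initial particles whose line of descent reaches $x$. Each does so with probability $\sqrt{p(x)/p(x_I)}$, and conditioning on this event fixes only the choices along that line. A Poisson variable $P$ with mean $\mu$ satisfies $E[P\varphi(P)]=\mu E[\varphi(P+1)]$. Applying this with $\mu=n^{|I|}\sqrt{p(x_I)}/t$ and multiplying the three factors gives (9).

In the forced trial, the ordinary initial particles contribute on average at most $(m+1)\mu R_I(x)=(m+1)\rho_I(x)Z/t$ to $T$. There are at most $m+1$ forced particles. The one on $J$, together with its unforced children and their descendants, contributes on average at most $(m+1)R_J(x)$. Lemma 1 now gives (10). $\square$

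### 3.3. A rough estimate

**Lemma 3.** *Let $\Gamma\ge17b(m+1)$ and $\omega=\max\{1,N^{\beta/2}/\Gamma\}$. With $\lesssim\omega K$ evaluations one can find a number $t$ such that $t/2<Z<\Gamma t$ with probability at least $0.9$.*

*Proof.* Take $\xi=1/2$ and $M=\lceil32b\Lambda K\omega\rceil$. To test a value $t$, run $M$ independent trials. Stop and answer "large" as soon as the total number of particles exceeds $4(m+1)M$. Otherwise answer "small". A test costs $\lesssim\omega K$ evaluations.

If $Z\le t$, then (8) and Markov's inequality show that the answer is "small" with probability at least $3/4$.

Suppose that $Z\ge\Gamma t$, and put $Y=\sum_{x\in\mathcal T}Y_x\mathbf 1\{I=I(x)\}$. Then $Y\le T$ and $EY=\pi(\mathcal T)Z/(bt)\ge Z/(2bt)$. By Lemma 2,

$$E[Y^2]\le E[YT]\le EY\cdot\Lambda K\omega Z/t\le2b\Lambda K\omega\,(EY)^2.$$

By Chebyshev's inequality, with probability at least $3/4$ the sum of $M$ copies of $Y$ is at least $M\,EY/2>4(m+1)M$. The answer is then "large".

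Test $t=1,2,4,\dots$ up to the first power of two that is at least $\sqrt N$, taking the majority of $O(\ln N)$ repetitions for each value. With probability at least $0.9$, all values $t\ge Z$ receive the answer "small" and all values $t\le Z/\Gamma$ receive the answer "large". Since $Z\ge1$, the least value answered "small" then has the required property. $\square$

For $\beta>0$ choose $\Gamma=N^{\beta/2}/(2\sqrt{1+\ln N})$. This is admissible once $N$ exceeds a constant depending on $\beta$, and for smaller $N$ all words can be evaluated. By (2), the output $g=t^2/(4(1+\ln N))$ satisfies $g\le G\le N^\beta g$ whenever $t/2<Z<\Gamma t$. Hence

$$Q_m(N^\beta)\lesssim N^{\gamma(\beta)}\qquad(0<\beta<1).\tag{11}$$

### 3.4. Reducing the error

**Lemma 4.** *For $0<\varepsilon\le1$, one has $Q_m(1+\varepsilon)\lesssim\varepsilon^{-4}N^{1/5}$.*

*Proof.* Let $\beta=0$, so that $K=N^{1/5}$. Apply Lemma 3 with $\Gamma=17b(m+1)$ and multiply its output by $\Gamma$. With probability at least $0.9$ this gives a number $t$ with $Z<t<2\Gamma Z$, which is assumed from now on. Put

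$$\xi=\frac{\varepsilon}{90(1+\ln N)},\qquad T_0=\lceil2\Lambda K\rceil,\qquad L=\lceil2b/\xi\rceil,$$

where $\Lambda$ and $\mathcal T$ now refer to this value of $\xi$. Every trial, forced or not, is abandoned as soon as it has more than $T_0$ particles. Let $\alpha(x)=\Pr^x(T\le T_0)$. By (10) and Markov's inequality, $\alpha(x)\ge1/(2b)$ for $x\in\mathcal T$.

A *draw* begins with one trial. If the trial is not abandoned, its particles are numbered and a uniform number from $1,\dots,T_0$ is chosen. If this is the number of a particle carrying a complete word $x$, then $x$ is *selected*. By (9), this happens with probability $\sqrt{p(x)}\,\alpha(x)/(tT_0)$.

The factor $\alpha(x)$ is removed by the usual waiting-time estimate of a reciprocal. Forced trials for $x$ are run until one is not abandoned or until $L$ have been run, and the number $V$ of these trials is the weight of $x$. If no word is selected, then $V=0$. Thus

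$$E[V\,\mathbf 1\{x\text{ is selected}\}]=\frac{\theta(x)\sqrt{p(x)}}{tT_0},\qquad\theta(x)=1-(1-\alpha(x))^L.$$

Here $\theta\le1$ everywhere and $\theta\ge1-\xi$ on $\mathcal T$. In particular $EV\le Z/(tT_0)\le1/T_0$. Together with (8), this bounds the expected cost of a draw by $n(m+2)+2$ evaluations.

Make $M=\lceil2\Gamma T_0L/\xi^2\rceil\lesssim\varepsilon^{-4}K$ independent draws. Let $\hat\nu(x)$ be $tT_0/M$ times the total weight given to $x$, and put $\nu(x)=\sqrt{p(x)}$. For any $f$ with values in $[0,1]$, the sum $\sum_xf(x)\hat\nu(x)$ estimates $\sum_xf(x)\nu(x)$ with bias at most $2\xi Z$. Since $V^2\le LV$, its variance is at most $tT_0LZ/M\le\xi^2Z^2$. Therefore

$$E\Big|\sum_xf(x)\big(\hat\nu(x)-\nu(x)\big)\Big|\le3\xi Z.\tag{12}$$

Let $\hat\nu'$ be an independent copy of $\hat\nu$. For words of positive probability put $\kappa(x,x')=\min\{p(x),p(x')\}/\sqrt{p(x)p(x')}\in[0,1]$, and define $\hat G$ by

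$$2\hat G-1=\sum_{x,x'}\kappa(x,x')\hat\nu(x)\hat\nu'(x').$$

By (3), replacing both $\hat\nu$ and $\hat\nu'$ by $\nu$ turns the sum into $2G-1$. Make the replacements one at a time, using (12) and $E\sum_{x'}\hat\nu'(x')\le Z$. Together with (2) this gives

$$E|\hat G-G|\le3\xi Z^2\le\varepsilon G/30.$$

So $|\hat G-G|\le\varepsilon G/3$ with probability at least $0.9$, and then $g=\hat G/(1+\varepsilon/3)$ estimates $G$ within a factor $1+\varepsilon$.

Finally, the draws are stopped if they use more than ten times the bound on their expected cost. The total probability of failure is at most $0.3$. $\square$

## 4. Results

The upper bounds are now matched by examples. The randomized lower bounds rest on a standard argument.

**Lemma 5.** *Let $p_0$ and $p_w$, $w\in W$, be languages of order $k$ with $G(p_w)>F\,G(p_0)$. Suppose that for each word $y$ of length at most $m$ there are at most $m$ indices $w$ with $p_w(y)\ne p_0(y)$. Then $Q_k(F)\ge|W|/(3m)$.*

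*Proof.* Run a method that uses $Q$ evaluations on $p_0$. For some $w$, the probability that it evaluates a word on which $p_w$ and $p_0$ differ is at most $mQ/|W|$. Outside this event it behaves identically on $p_w$, given the same random choices. The event $g\le G(p_0)$ must have probability at least $2/3$ under $p_0$ and at most $1/3$ under $p_w$. Hence $mQ/|W|\ge1/3$. $\square$

### 4.1. Unrestricted order

**Theorem 1.** *For fixed $0<\beta<1$, with $\gamma(\beta)$ given by (6),*

$$N^{\gamma(\beta)}\lesssim1+Q_m(N^\beta)\lesssim N^{\gamma(\beta)}.$$

*Proof.* The upper bound is (11). For the lower bound let $s\ge2$ attain the maximum in (6), and put

$$c=s+\lceil\log_nm\rceil,\qquad d=\lfloor\gamma m\rfloor-c,\qquad a=\Big\lfloor\frac{m-(s-1)d}{s}\Big\rfloor.$$

Then $N^\gamma\lesssim n^d$, so it may be assumed that $d\ge1$. Since $(s^2+1)\gamma=s(1-\beta)-1$,

$$(s-1)a-2d\ \ge\ \frac{(s-1)m-(s^2+1)d}{s}-(s-1)\ \ge\ \beta m+c.\tag{13}$$

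In particular $a\ge1$.

Choose $u\in\mathcal X^a$ and $v\in\mathcal X^d$ uniformly and independently. The language $p_0$ is the periodic sequence $\cdots uvuv\cdots$, with the origin placed uniformly within a period. For $w\in\mathcal X^d$, the language $p_w$ is defined in the same way with one exception. When $v=w$, the places of $u$ are filled with independent uniform words.

If $y$ does not contain $w$ as a subword, then $p_w(y)=p_0(y)$. To see this, it suffices to condition on $v=w$ and on the origin. If the positions of $y$ cover a complete copy of $v$, both conditional probabilities vanish. Otherwise these positions meet at most one place of $u$, and the two conditional distributions agree. A word of length at most $m$ contains at most $m$ different words $w$.

Under $p_0$ at most $n^{a+d}$ words of length $m$ occur, so $G(p_0)\le n^{a+d}$. Under $p_w$, each of the $n^{sa}$ words $u_1wu_2\cdots wu_s$ has length at most $m$ and probability at least $n^{-sa-d}/m$. By (4) and (13),

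$$\frac{G(p_w)}{G(p_0)}\ge\frac{n^{(s-1)a-2d}}{2m}\ge\frac{n^c}{2m}N^\beta>N^\beta.$$

Lemma 5 gives $Q_m(N^\beta)\ge n^d/(3m)$. $\square$

The exponent $\gamma$ is piecewise linear with infinitely many pieces. The first three are shown in Table 1.

**Table 1.** The exponent of the cost of an estimate within a factor $N^\beta$.

| Range of $\beta$ | Best $s$ | $\gamma(\beta)$ |
|---|---|---|
| $0<\beta\le4/11$ | 3 | $(2-3\beta)/10$ |
| $4/11\le\beta\le10/19$ | 4 | $(3-4\beta)/17$ |
| $10/19\le\beta\le18/29$ | 5 | $(4-5\beta)/26$ |

### 4.2. Languages of order $k$

**Theorem 2.** *For all $n\ge2$, $1\le k\le m$ and $0<\varepsilon\le1$,*

$$n^{\min(k,m/5)}\lesssim1+Q_k(1+\varepsilon)\lesssim\varepsilon^{-4}\,n^{\min(k,m/5)},$$

$$n^k\lesssim1+D_k(1+\varepsilon)\le 1+n^k.$$

The upper bounds follow from (5) and Lemma 4. It remains to prove the lower bounds, for which $\varepsilon=1$ suffices.

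The periodic example needs a long memory, so a different one is used. It has two kinds of rare passages. One has many possible beginnings and the other has many possible endings. A secret word joins the beginnings of the first kind to the endings of the second.

#### Construction

Put $r=\lceil\log_n(2m)\rceil$ and $h=r+8$, so that $n^h\lesssim1$. Let $\mathcal F_j$ be the set of words of length $j$ without $r$ consecutive zeros. A union bound gives $|\mathcal F_j|\ge n^j/2$ for $j\le m$. Let $1\le d\le k-2h$.

The text is a sequence of *cells* of length $\ell=h+d$. Each cell has one of seven labels $O,A_1,A_2,A_3,B_1,B_2,B_3$, numbered $i=0,\dots,6$. It consists of the *header* $1\,0^{r+i}1^{7-i}$ followed by a *body*. The body is drawn uniformly from a nonempty subset of $\mathcal F_d$ that depends on the label. These subsets are chosen later, subject to three conditions:

- The label $O$ has the single body $1^d$.
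- The labels $A_3$ and $B_1$ have the same set $W$ of bodies.
- The number of pairs of bodies for $A_1,A_2$ equals the number for $B_2,B_3$. This number is denoted by $U$.

Put $\eta=1/(m^2U|W|)$. The label $O$ is followed by $A_1$ or by $B_1$, with probability $\eta$ each, and otherwise by $O$. The two kinds of passages are

$$A_1\to A_2\to A_3\to O,\qquad B_1\to B_2\to B_3\to O.$$

For a set $S\subseteq W$ these rules are changed as follows. An $A_3$-cell with body in $S$ is followed by $B_2$, and a $B_1$-cell with body in $S$ is followed by $O$.

For every $S$, the distribution giving probability $1/(1+6\eta)$ to $O$ and $\eta/(1+6\eta)$ to each other label is stationary. Take this stationary sequence of cells and place the origin uniformly within a cell. The resulting language is called $p_S$.

#### Properties

*The order is $k$.* A pattern $1\,0^j1$ with $j\ge r$ occurs only in a header and reveals the cell boundaries. Since $k-1\ge\ell-1+h$, the last $k-1$ letters contain the last complete header and everything after it. These determine the distribution of the future.

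*If $y$ contains no member of $S$, then $p_S(y)=p_\emptyset(y)$.* Condition on the origin. If the positions of $y$ meet no header, they lie in one body, whose distribution does not depend on $S$. Otherwise the probability of $y$ is a sum of products of three kinds of factors.

1. The joint probability of the first header met and the body before it. This does not depend on $S$, because $A_3$ and $B_1$ have equal probabilities and the same bodies, and $S$ only interchanges their successors.
2. For each body between two headers met, the probability of that body and the following header, given the preceding header. Such a body is a subword of $y$. It is therefore outside $S$, and the factor is unchanged.
3. The probability of the body after the last header met, given that header. This never depends on $S$.

*The guesswork of $p_\emptyset$ is small.* A word of length $m$ is determined by the origin and $m$ consecutive cells, and merging outcomes cannot increase a sum of square roots of probabilities. The labels of these cells are determined by the kinds and starting times of the passages that meet them. With $j$ passages there are at most $\binom{m+2}{j}2^j$ label patterns. Each has probability at most $\eta^j$ and at most $(U|W|)^j$ choices of bodies. Hence

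$$Z(p_\emptyset)\le\sqrt\ell\,\sum_j\binom{m+2}{j}2^j(\eta U|W|)^{j/2}=\sqrt\ell\,(1+2/m)^{m+2}\le27\sqrt m.\tag{14}$$

By (2), $G(p_\emptyset)\le729m$.

*The guesswork of $p_S$ is large.* Consider the $U^2|S|$ strings of five cells with labels $A_1A_2A_3B_2B_3$ and middle body in $S$. Each has probability at least $\eta/(7\ell U^2|W|)$. Suppose that the positions at which these strings differ lie in a window of at most $m$ letters. Applying (4) to their subwords in that window gives

$$G(p_S)\ge\frac{U}{14m^3}\Big(\frac{|S|}{|W|}\Big)^2.$$

Under this window condition, $G(p_S)>2G(p_\emptyset)$ as soon as

$$U\,(|S|/|W|)^2\ge40000\,m^4.\tag{15}$$

#### Randomized methods

Take $d=\lfloor\min(k,m/5)\rfloor-2h$. Then $5\ell\le m$, so the window condition holds. Give $A_1,A_2,B_2,B_3$ all bodies in $\mathcal F_d$, so that $U=|\mathcal F_d|^2$. Let $W\subseteq\mathcal F_d$ have $\lfloor|\mathcal F_d|/(200m^2)\rfloor$ elements.

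If $d<1$ or $W$ is empty, then $n^{\min(k,m/5)}\lesssim1$ and there is nothing to prove. Otherwise (15) holds for every $S=\{w\}$ with $w\in W$. Lemma 5 gives

$$Q_k(2)\ge|W|/(3m)\gtrsim n^{\min(k,m/5)}.$$

#### Deterministic methods

Take $c=\lceil\log_n(320000\,m^4)\rceil$ and $d=k-2h-2c$. If $d<c$, then $n^k\lesssim1$ and there is nothing to prove. Otherwise let $W=\mathcal F_d$, and give $A_1$ and $B_3$ the single body $1^d$. Give $A_2$ the bodies $1^{d-c}z$ and $B_2$ the bodies $z1^{d-c}$, where $z\in\mathcal F_c$. Then $U\ge160000\,m^4$. The varying positions lie in a window of length $2c+2h+d=k\le m$.

Suppose that a deterministic method makes at most $|W|/(2m)$ evaluations on $p_\emptyset$. Let $S$ consist of the members of $W$ that occur in none of the evaluated words. Then $|S|\ge|W|/2$, so (15) holds. The method gives the same output on $p_S$ as on $p_\emptyset$, and this output is wrong for one of them. Thus $D_k(2)>|W|/(2m)\gtrsim n^k$. This completes the proof of Theorem 2. $\square$

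### 4.3. Second-order languages

For bounded $k$, the lower bounds in Theorem 2 are absorbed by the polynomial factors. Over a large alphabet, however, the letters themselves can carry the labels. This gives a lower bound for the digram model of [4].

**Theorem 3.** *If $m\ge12$ and $n\ge4\cdot10^5m^2$, then $n^2/(675m)\le Q_2(2)\le n^2$.*

*Proof.* The upper bound is (5). Let $q=\lfloor(n-1)/14\rfloor\ge n/15$ and $\eta=1/(m^2q^7)$. Use a letter $O$ and letters $(A_i,j)$ and $(B_i,j)$, where $1\le i\le7$ and $1\le j\le q$. Any remaining letters have probability zero.

In $p_0$, the letter $O$ is followed by a passage $A_1\cdots A_7$ or $B_1\cdots B_7$, with probability $\eta$ each, and otherwise by $O$. The second components are independent and uniform, and each passage is followed by $O$. The count used for (14) gives $Z(p_0)\le(1+2/m)^{m+6}\le e^3$. Hence $G(p_0)<404$.

For $w=(j,j')$, define $p_w$ by moving the probabilities of the two digrams

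$$(A_6,j)(A_7,j')\quad\text{and}\quad(B_1,j)(B_2,j'),$$

which are equal, to the digrams

$$(A_6,j)(B_2,j')\quad\text{and}\quad(B_1,j)(A_7,j').$$

All row and column sums of the digram table are preserved. So $p_w$ is stationary, and it agrees with $p_0$ on words that avoid these four digrams. Each digram belongs to at most one $w$.

Under $p_w$ there are $q^{10}$ words with labels $A_1\cdots A_6B_2\cdots B_7$, each of probability at least $\eta q^{-12}/15$. By (4), $G(p_w)\ge q/(30m^2)>808$. Lemma 5 gives $Q_2(2)\ge q^2/(3m)\ge n^2/(675m)$. $\square$

### 4.4. Positive transition probabilities

All the lower bounds above remain valid for languages in which every transition probability is positive. To see this, replace the $k$-gram table of each example by $(1-\delta)p(y)+\delta n^{-k}$, with $k=m$ in Section 4.1. The new table is consistent and defines a stationary language of order $k$ through (1).

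As $\delta\to0$, the probabilities of the $m$-letter words that originally had positive probability converge to their original values, by (1). Those values sum to 1, so the other probabilities tend to zero, and the guesswork converges. Each example involves finitely many languages, so its strict inequalities between guessworks persist for small $\delta$.

In every example, two languages agree on the words that avoid certain forbidden subwords. They then also agree on all subwords of such a word. By (1), this agreement survives the change.

## 5. Conclusion

The number of probability evaluations needed to estimate the guesswork of a stationary language of order $k\le m$ has been determined up to factors polynomial in $n$ and $m$. For a fixed accuracy factor in $(1,2]$, it is $n^k$ for deterministic methods and $n^{\min(k,m/5)}$ for randomized methods. Randomization therefore saves more than a polynomial factor over reading the frequency table only when the order exceeds one fifth of the word length. For unrestricted order, the cost remains a positive power of the number $N$ of words even when an error factor $N^\beta$ with fixed $\beta<1$ is accepted. Entropy, in contrast, costs polynomially many evaluations at every order.

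These are worst-case statements about methods that learn a language through its word probabilities. They do not conflict with the numerical findings of [4] for particular low-order languages, and they do not cover methods that exploit a compact description of the source. The polynomial factors have not been optimized.
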